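# On the Exact Privacy Level of Linear Refinement under Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who knows linear constraints on the true answers of a query can use them to refine responses perturbed by independent Laplace noise. Ying, Wu and Wang gave a formula bounding how much the distribution of such a refinement changes between two neighbor databases. Can the formula be proved without computing that distribution? In this paper, we first show that the formula as printed can fail, by an unbounded factor, when the constants of the constraints differ between the two databases. We then prove a corrected formula under the same hypotheses. The proof is one translation of the response followed by the triangle inequality. Optimizing the translation gives the exact privacy level of any linear refinement, on every set of coordinates where the two refinements have a possible value in common. When the constants agree, the corrected formula gives the published one.

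**Keywords:** differential privacy, linear constraint, refinement, Laplace mechanism, shift coupling.

## 1 Introduction

The Laplace mechanism [2] protects a database by adding independent noise to the answers of a query. The noisy answers usually violate relations that the true answers are known to satisfy, and enforcing those relations can improve accuracy [3, 4]. If the relations involve constants that depend on the database, this step is not ordinary post-processing. Ying, Wu and Wang [1] introduced $\rho$-differential privacy on refinement to measure its effect. Their main result [1, Theorem 2] is a formula for $\rho$. Its derivation makes two changes of variables, computes a density on a subspace, integrates out the unobserved coordinates, and compares the integrands.

We replace this derivation by one observation: changing the constants has the same effect on the observed coordinates as translating the response, unless it makes their sets of possible values disjoint. The resulting proof takes a few lines and never computes the distribution of a refinement.

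The published formula cannot be proved as it stands, because it is false (Example 1). It has a wrong sign and a missing term. We prove the corrected formula with no additional hypothesis (Corollary 1). We also show that the best translation gives the smallest possible $\rho$ (Theorem 3). Hence our bound implies the published one in every instance where the latter is true.

## 2 The Laplace Mechanism Revisited

Throughout, $Z=(Z_1,\dots,Z_n)^T$ has independent $Lap(\sigma)$ entries, so its density is proportional to $e^{-\|z\|_1/\sigma}$. For random vectors $Y$ and $Y'$, we write $Y\approx_\rho Y'$ if

$$e^{-\rho}\Pr[Y'\in\Omega]\le \Pr[Y\in\Omega]\le e^{\rho}\Pr[Y'\in\Omega] \tag{1}$$

for all Borel sets $\Omega$. Our upper bounds use only the following standard fact.

**Theorem 1** [2]. *For $a,a'\in\mathbb R^n$ and any Borel map $F$ on $\mathbb R^n$, we have $F(a+Z)\approx_\rho F(a'+Z)$ with $\rho=\|a-a'\|_1/\sigma$.*

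*Proof.* The densities of $a+Z$ and $a'+Z$ at $x$ have ratio $\exp\{(\|x-a'\|_1-\|x-a\|_1)/\sigma\}$. By the triangle inequality it lies in $[e^{-\rho},e^{\rho}]$. Integrate over $F^{-1}(\Omega)$. □

For lower bounds, note that $\mathbf E\,e^{sZ_i}<\infty$ when $|s|<1/\sigma$, and that integrating (1) gives

$$\mathbf E\,\varphi(Y)\le e^{\rho}\,\mathbf E\,\varphi(Y')\quad\text{for every Borel }\varphi\ge 0. \tag{2}$$

## 3 ρ-Differential Privacy on Refinement

In this section, we recall the setting of [1], state the published bound, and give an example in which it fails.

### 3.1 Definition

A query $Q$ has true answers $\mu,\mu'\in\mathbb R^n$ on two neighbor databases, and the responses are $X=\mu+Z$ and $X'=\mu'+Z$. We only compare distributions, so we may use the same $Z$ for both. The background knowledge is $B^T\mu=c$ and $B^T\mu'=c'$, where $B$ is an $n\times m$ matrix.

**Definition 1 (Linear Refinement).** *A linear refinement has the form*

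$$\widehat X=AX+Dc+h,\qquad \widehat X'=AX'+Dc'+h,$$

*where $A$ is $n\times n$, $D$ is $n\times m$, and $h\in\mathbb R^n$. It is constrained if $B^T\widehat X=c$ and $B^T\widehat X'=c'$ for all responses.*

For a nonempty $S\subseteq\{1,\dots,n\}$, let $x_S$ be the subvector of $x$ indexed by $S$. Let $\mathcal R_S$ and $\mathcal R'_S$ be the sets of values of $\widehat X_S$ and $\widehat X'_S$ as the responses range over $\mathbb R^n$.

**Definition 2 (ρ-differential privacy on refinement)** [1]. *The refinement has privacy level $\rho$ on the given pair of databases if, whenever $\mathcal R_S\cap\mathcal R'_S\neq\varnothing$, inequality (1) holds for $Y=\widehat X_S$, $Y'=\widehat X'_S$ and all Borel $\Omega\subseteq\mathcal R_S\cap\mathcal R'_S$.*

Disjoint value sets are exempt, as in the discussion preceding [1, Definition 5]. Without this exemption, every constrained refinement with $c\ne c'$ would fail the definition at $S=\{1,\dots,n\}$.

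We use the abbreviations

$$d=\mu-\mu',\qquad g=D(c-c').$$

### 3.2 The Published Bound

The hypotheses of [1, Theorem 2] are as follows, where $\Delta Q$ is the $\ell_1$-sensitivity of the query.

**(H)** The linear refinement is constrained, $\operatorname{rank}B=m$, $\operatorname{rank}A=n-m$, $\sigma=\Delta Q/\epsilon$, and $\|d\|_1=\Delta Q$.

Take a singular value decomposition (SVD) of $A$ and define $A^*$ by

$$A=U\begin{pmatrix}\Sigma_1&0\\0&0\end{pmatrix}V^T,\qquad A^*=V\begin{pmatrix}\Sigma_1^{-1}&0\\0&I_m\end{pmatrix}U^T.$$

The theorem asserts that, under (H), the refinement has privacy level

$$\rho_0=\frac{\epsilon\,\|A^*D(c-c')-(\mu-\mu')\|_1}{\|\mu-\mu'\|_1}. \tag{3}$$

### 3.3 An Illustrating Counterexample

*Example 1.* Consider a histogram with two cells, and add one record to the first cell. Then $d=(1,0)^T$, $\Delta Q=1$ and $\sigma=1/\epsilon$. Let $B=(k,-1)^T$ with $k\ge2$, and use the least square refinement

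$$A=I-\frac{BB^T}{k^2+1}=\frac1{k^2+1}\begin{pmatrix}1&k\\k&k^2\end{pmatrix},\qquad D=\frac{B}{k^2+1},\qquad h=0.$$

All of (H) holds, and $g=kB/(k^2+1)$. The kernels of $A$ and $A^T$ are both spanned by $B$. In every SVD, the last columns of $U$ and $V$ are therefore $\pm B/\|B\|_2$, and $A^*g=\pm g$. Formula (3) gives

$$\rho_0=\frac{k+1}{k^2+1}\,\epsilon\qquad\text{or}\qquad \rho_0=\Big(2+\frac{k-1}{k^2+1}\Big)\epsilon .$$

Both values are smaller than $(2+1/k)\epsilon$.

On the other hand, $\widehat X=\mu+AZ$ and $\widehat X'=\mu'+AZ$, so

$$\widehat X_1=\mu_1+\frac{Z_1+kZ_2}{k^2+1}=\widehat X'_1+1 .$$

Both variables range over all of $\mathbb R$. For $0<t<(k+1/k)\epsilon$ we have $\mathbf E\,e^{t\widehat X_1}=e^t\,\mathbf E\,e^{t\widehat X_1'}<\infty$. By (2), every valid level satisfies

$$\rho\ge (k+1/k)\,\epsilon>\rho_0 .$$

For $k=2$, the formula gives $0.6\epsilon$ or $2.2\epsilon$, whereas at least $2.5\epsilon$ is needed. The ratio $\rho/\rho_0$ is unbounded as $k$ grows. Reversing the sign in (3) only exchanges the two values of $\rho_0$, so it does not repair the statement. □

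## 4 Refinement Analysis

In this section, we prove a general bound and obtain the corrected formula from it by substitution. These two steps are the whole replacement for the proof in [1]. We then show that the general bound is exact and apply it to the least square refinement.

### 4.1 A General Result

We allow any linear view $L\widehat X$ of the refinement. Taking for $L$ the rows of the identity matrix indexed by $S$ gives $\widehat X_S$.

**Theorem 2.** *Take any linear refinement, any $\sigma>0$, and any matrix $L$ with $n$ columns. If the equation*

$$LAw=Lg \tag{4}$$

*has no solution, then $L\widehat X$ and $L\widehat X'$ have disjoint value sets. If $w$ is a solution, then the value sets coincide and*

$$L\widehat X\approx_\rho L\widehat X'\qquad\text{with}\qquad\rho=\|w+d\|_1/\sigma .$$

*Proof.* Put $F(x)=L(Ax+Dc'+h)$. Then $L\widehat X'=F(X')$ and $L\widehat X=F(X)+Lg$. The two value sets are cosets of $\operatorname{range}(LA)$ that differ by $Lg$. They are equal if (4) is solvable and disjoint otherwise. If $w$ solves (4), then

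$$L\widehat X=F(\mu+w+Z),\qquad L\widehat X'=F(\mu'+Z),$$

and Theorem 1 applies. □

### 4.2 Refinement with Linear Constraint

Let $P$ be the orthogonal projection onto $\ker B^T$. Part (a) below is the corrected form of [1, Theorem 2]. Parts (b) and (c) say what remains of the printed expression.

**Corollary 1.** *Assume (H), and define $A^*$ from any SVD of $A$.*

*(a) The sets $\mathcal R_S$ and $\mathcal R'_S$ meet if and only if there is a vector $u$ with*

$$B^Tu=c-c',\qquad u_S=0. \tag{5}$$

*For every such $u$, we have $\widehat X_S\approx_\rho\widehat X'_S$ with*

$$\rho=\frac{\epsilon\,\big\|A^*\big(D(c-c')-u\big)+(\mu-\mu')\big\|_1}{\|\mu-\mu'\|_1}. \tag{6}$$

*(b) We have $P\widehat X\approx_\rho P\widehat X'$, where $\rho$ is given by (6) with $u$ omitted. If $Pg=0$, the same holds with the printed value $\rho_0$.*

*(c) If $c=c'$, the refinement has the printed privacy level $\rho_0=\epsilon$.*

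*Proof.* Since the refinement is constrained, $B^TA=0$ and $B^Tg=c-c'$. The rank conditions then give $\operatorname{range}A=\ker B^T$. Hence $AA^*=U\operatorname{diag}(I_{n-m},0)\,U^T=P$. Also $1/\sigma=\epsilon/\|d\|_1$.

(a) If values $x$ of $\widehat X$ and $x'$ of $\widehat X'$ agree on $S$, then $u=x-x'$ satisfies (5). Conversely, (5) gives $g-u\in\ker B^T$. So $w=A^*(g-u)$ satisfies $Aw=g-u$, which agrees with $g$ on $S$. Apply Theorem 2.

(b) Apply Theorem 2 with $L=P$ and $w=A^*g$. If $Pg=0$, then $w=-A^*g$ also solves (4).

(c) Take $u=0$ in (a). □

The two corrections correspond to two steps in the proof in [1].

- **The sign.** The integrands compared there involve $A^*(x-Dc-h)-\mu$ and $A^*(x-Dc'-h)-\mu'$. These differ by $A^*g+d$, not by $A^*g-d$.
- **The term $u$.** A bound on the ratio of the integrands is used as a bound on the ratio of the integrals. With $x_S$ fixed, however, one integral runs over $B^Tx=c$ and the other over $B^Tx=c'$. These domains are disjoint unless $c=c'$, and $u$ translates one onto the other.

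### 4.3 The Best Privacy Level

**Theorem 3.** *In the setting of Theorem 2, suppose that (4) is solvable. The smallest $\rho$ with $L\widehat X\approx_\rho L\widehat X'$ is $N_L/\sigma$, where*

$$N_L=\min\{\|w+d\|_1: LAw=Lg\}.$$

*Proof.* Theorem 2 shows that $N_L/\sigma$ is valid. Put $M=LA$ and $b=Md+Lg$. Then $L\widehat X=L\widehat X'+b$. Substituting $v=w+d$ and using linear programming duality [5],

$$N_L=\min\{\|v\|_1:Mv=b\}=\max\{y^Tb:\|M^Ty\|_\infty\le1\}.$$

Let $y$ attain the maximum, and let $0<t<1/\sigma$. The variable $y^TL\widehat X'$ is a constant plus $(M^Ty)^TZ$, and each $Z_i$ has a coefficient of absolute value at most $1$. Therefore

$$0<\mathbf E\,e^{t\,y^TL\widehat X}=e^{tN_L}\,\mathbf E\,e^{t\,y^TL\widehat X'}<\infty .$$

By (2), every valid $\rho$ is at least $tN_L$. Let $t\to1/\sigma$. □

Write $N_S$ for $N_L$ when $L$ selects the coordinates in $S$. The smallest level in Definition 2 is then

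$$\rho_{\min}=\frac1\sigma\max\{N_S:\mathcal R_S\cap\mathcal R'_S\ne\varnothing\}, \tag{7}$$

where an empty maximum is $0$. Under (H), the printed bound is true exactly when $\rho_0\ge\rho_{\min}$, and in that case it follows from Theorem 2. Formula (7) also corrects the noise calibration in [1]. The refinement has level $\epsilon$ on all pairs of neighbor databases if and only if $\sigma\ge N_S/\epsilon$ for every pair and every $S$ whose value sets meet.

### 4.4 The Least Square Refinement

Let $\operatorname{rank}B=m$, so that $P=I-B(B^TB)^{-1}B^T$. The point of $\{x:B^Tx=c\}=\mu+\ker B^T$ nearest to $X$ in Euclidean distance is

$$\widehat X=\mu+PZ=PX+B(B^TB)^{-1}c. \tag{8}$$

This refinement is constrained and unbiased. Its minimum variance property [1, Theorem 3] follows from the classical Gauss–Markov argument. Any linear refinement that is unbiased for all $\mu$ has $A+DB^T=I$, so $AP=P$. Thus row $i$ of $P$ is an orthogonal projection of row $i$ of $A$ and is no longer than it. The variance of coordinate $i$ is $2\sigma^2$ times the squared length of the corresponding row.

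**Corollary 2.** *For the refinement (8) and any $S$ for which (5) is solvable,*

$$N_S=\min\{\|d-u+By\|_1:\ u\text{ satisfies }(5),\ y\in\mathbb R^m\}.$$

*Proof.* Here $A=P$ and $g=(I-P)d$. With $v=w+d$, equation (4) reads $(Pv)_S=d_S$. If it holds, then $u=d-Pv$ satisfies (5), and $v=d-u+(I-P)v$ has the stated form. Conversely, if $u$ satisfies (5), then $P(d-u+By)=d-u$, which agrees with $d$ on $S$. □

*Example 2.* Consider a histogram with $n\ge2$ cells and a known total, refined by (8). Let $B=(1,\dots,1)^T$, $d=e_1$ and $\sigma=1/\epsilon$, where $e_j$ is the $j$-th unit vector. Condition (5) is solvable exactly when $S$ omits some index $j$. Taking $u=e_j$ and $y=0$ gives $N_S\le2$. If $S$ omits only the index $2$, then $u=e_2$ is forced, and the norm is at least $|y+1|+|y-1|\ge2$. Hence $\rho_{\min}=2\epsilon$ for every $n\ge 2$. For $n=2$, this value was found from explicit densities in [1, Example 1]. □

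## 5 Conclusion and Further Discussion

We have corrected the formula of [1] and proved the corrected version by translating the response. For each set of coordinates whose value sets meet, the best translation is found by a linear program and gives the exact privacy level.

The technique of shifting Laplace noise until two runs produce the same output is not new. Theorem 1 is the argument of Dwork et al. [2] combined with post-processing. Barthe et al. [6] formulated the shift as a coupling of discrete Laplace samples, with a cost that is the one-dimensional version of $\|w+d\|_1/\sigma$. Zhang and Kifer [7] used the same idea in the form of randomness alignment. Our contribution is its application to linear refinement, together with the counterexample, the corrected formula and the matching lower bound.

Two works on linear constraints are closest to ours. Gao, Gong and Yu [8] defined subspace differential privacy, which compares outputs after projection onto $\ker B^T$, as in Corollary 1(b). They proved that (8) has level $\epsilon$ in that sense when $\sigma=\Delta Q/\epsilon$. This is the case $L=P$, $w=0$ of Theorem 2, and it does not bound the individual coordinates that Definition 2 examines. Ren et al. [9] gave a necessary and sufficient condition for the privacy of linear queries on a fixed affine manifold, with Laplace noise multiplied by a matrix of full column rank. Their condition also consists of a range condition and an $\ell_1$ bound. In their setting the required shift of the noise is unique. Here $LA$ may have a kernel, which leads to the minimum in Theorem 3.

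Finally, Definition 2 ignores sets of coordinates with disjoint value sets, although an observer who sees those coordinates can distinguish the two databases with certainty. Our bounds should therefore not be read as guarantees for publishing a whole constrained refinement when $c\ne c'$. The effect of exactly known statistics on differential privacy is discussed in [10–12].

## A Appendix

### A.1 Example When $Pg\neq0$

The printed sign can fail even for the projected comparison in Corollary 1(b). Take two counts to which one record can both contribute, so that $\Delta Q=2$, $\sigma=2/\epsilon$ and $d=(1,1)^T$. Let $B=(0,1)^T$ and $\widehat X=(X_1+c,\ c)^T$. Then (H) holds, with $A=P=\operatorname{diag}(1,0)$ and $g=D=(1,1)^T$.

The SVD with $U=V=I$ gives $A^*=I$ and $\rho_0=0$. However, $\widehat X_1=\widehat X'_1+2$. For $L=P$, equation (4) says $w_1=1$, so $N_L=2$ and the exact level is $\epsilon$.

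### A.2 Example When $A$ Is Invertible

The appendix of [1] studies, for $k>0$, a refinement with

$$A=\begin{pmatrix}\frac1{k+1}&\frac1{k+1}\\0&1\end{pmatrix},\qquad g=\begin{pmatrix}1\\0\end{pmatrix},\qquad d=\begin{pmatrix}1\\-1\end{pmatrix},\qquad\sigma=\frac2\epsilon .$$

It does not satisfy (H), but Theorem 3 applies.

For $S=\{1\}$, equation (4) says $w_1+w_2=k+1$, so $N_S=k+1$. The exact level is $(k+1)\epsilon/2$, which agrees with the limiting density ratio computed in [1]. For $S=\{1,2\}$, the only solution is $w=(k+1,0)^T$, so $N_S=k+3$. The whole refinement therefore has the larger exact level $(k+3)\epsilon/2$.
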